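# Minimax Regret for Tracking the Best Available Classifier in Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— Passive-aggressive (PA) learners for trapezoidal data streams are analyzed against one weight vector, truncated at each round to the visible features. However, a new feature can change the best weights of all the old ones. We ask what it costs to compete, at every round, with the best norm-bounded linear classifier on the features visible at that round. For $T$ independent examples and an arbitrary arrival schedule, the dimension-free answer depends on the loss. With the squared hinge loss of PA-II and $Q$ labels, the minimax regret is $\Theta(T\sqrt{\log Q/Q})$. The logarithm is necessary for every query strategy, even with nonlinear predictions. With the hinge loss of PA-I and all labels, the minimax regret of linear learners is $T^{2/3}$ up to logarithmic factors. For the $p$th power of the hinge loss, $1\le p\le2$, the exponent is $2/(p+2)$. A one-pass algorithm storing $O(\log Q)$ vectors attains all these rates. We also prove that the active PA-II algorithm for trapezoidal streams is polynomially suboptimal under every tuning.**

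***Index Terms*— Minimax regret, online active learning, passive-aggressive (PA) learning, trapezoidal data streams, variance reduction.**

## I. Introduction

A TRAPEZOIDAL data stream gains features while it is being classified [1]. Liu *et al.* [2] extended PA active learning [3], [4] to such streams. Their algorithms, called $\mathrm{PAA_{TS}}$, have dimension-free mistake bounds in terms of a single vector $\mathbf u$, whose unavailable coordinates are dropped at each round.

Their experiments suggest a stronger benchmark. A fixed dataset is shuffled, and its columns are disclosed gradually. Each set of disclosed columns has its own best classifier, which need not be a truncation of a later one. We therefore ask: *how closely can a learner follow the best classifier that the currently visible features allow?*

The difficulty is that the newest features have been seen on few examples, yet they may alter every weight. On a fixed feature space, both soft-margin losses used in [2] admit regret $O(\sqrt T)$. On a growing one, they turn out to have different exponents. Our contributions are the following.

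1) We give a one-pass algorithm that uses $Q$ labels. Its regret is $O(T\sqrt{\log Q/Q})$ for smooth losses, and $O(TQ^{-p/(p+2)})$ for the $p$th power of the hinge loss, $1\le p<2$. Neither bound depends on the dimension, the number of arrivals, or the covariance of the features (Theorem 1).
2) For the squared hinge loss, we prove a lower bound that matches up to a constant and holds for all learners (Theorem 2).
3) For $1\le p<2$, we prove a lower bound that matches up to logarithmic factors. It holds for linear learners trained on their queried examples, and hence for all linear learners when $Q=T$ (Theorem 3).
4) We show that $\mathrm{PAA_{TS}}$-II has worst-case regret at least $TQ^{-1/3}$, up to logarithmic factors, on the squared hinge loss (Theorem 4).

Section II reviews earlier work. Section III presents the algorithm and its analysis, and Section IV proves the lower bounds. Section V treats $\mathrm{PAA_{TS}}$-II, and Section VI concludes.

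## II. Related Work

### A. Learning With Growing or Missing Features

The guarantees of [1] and [2] hold for arbitrary sequences and use a truncated comparator. The closest benchmark to ours is that of Rostamizadeh *et al.* [5], who let the comparator depend on the set of observed features. They show that unrestricted dependence is very costly on adversarial data, and then study a parametric family. We keep the dependence unrestricted and exploit independence and nesting.

Statistical work on related observation patterns concerns regression. It includes rates that depend on the dimension and the pattern distribution [6], and blockwise missingness with a fixed number of patterns [7]. Yang and Yao [8] study sparse regression with expanding observables under restricted eigenvalue and faithfulness conditions, restarting estimation at each arrival. To our knowledge, the dimension-free minimax question considered here has not been studied.

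### B. Dynamic Regret and Variance Reduction

General dynamic regret bounds depend on the path length of the comparator [9], [10], which can grow polynomially here. Work on nested feasible sets [11] concerns shrinking sets, with costs for movement or constraint violation.

The best general guarantee that we can derive from earlier techniques uses restarting, as in Besbes *et al.* [12]. The optimal risk decreases by at most 1 in total, so restarting stochastic gradient descent $K$ times gives regret $O(T/K+T\sqrt{K/Q})$. The best $K$ yields $O(TQ^{-1/3})$. Theorem 1 improves this polynomially for every $p>1$. For $p=1$, the new result is the lower bound.

Our algorithm uses the gradient control variates of SVRG [13], [14] and the telescoping sums of multilevel Monte Carlo [15]. Asi *et al.* [16] arranged gradient differences on a binary tree for private optimization over a fixed domain. Here the domain grows, and the main step is to charge the variances to the decrease of the optimal risk and to the squared norm of the arriving features. The lower bounds use Fenwick's intervals [17] and Assouad's method [18].

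## III. Dyadic Gradient Tracking for Trapezoidal Data Streams

### A. Problem Setting and Background

Let $z_t=(\mathbf x_t,y_t)$, $t=1,\dots,T$, be independent draws from an unknown distribution with $\|\mathbf x\|\le1$ and $y\in\{-1,+1\}$. A deterministic schedule $d_1\le\dots\le d_T$ specifies the visible features, and $\Pi_t$ sets all coordinates after the first $d_t$ to zero.

At round $t$, the learner chooses a score function $f_t$ from its past observations and random coins. It then sees $\Pi_t\mathbf x_t$ and decides whether to query $y_t$. It has *budget* $Q$ if it makes at most $Q$ queries in expectation on every stream. It is *linear* if $f_t(\Pi_t\mathbf x)=\mathbf w_t\cdot\Pi_t\mathbf x$. Throughout, $2\le Q\le T$.

For a loss $\ell$ and a radius $B\ge1$, define
$$L(\mathbf w)=\mathbb E\,\ell(y\,\mathbf w\cdot\mathbf x),\qquad L_t^*=\min\{L(\mathbf u):\|\mathbf u\|\le B,\ \mathbf u=\Pi_t\mathbf u\},$$
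$$\mathrm{Reg}=\sum_{t=1}^T\Big(\mathbb E\,\ell\big(y_tf_t(\Pi_t\mathbf x_t)\big)-L_t^*\Big).\tag{1}$$
The losses of main interest are $\ell_p(s)=[1-s]_+^p$ for $1\le p\le2$. The slack penalties $C\xi$ of PA-I and $C\xi^2$ of PA-II correspond to $p=1$ and $p=2$.

This benchmark can beat every truncated comparator by $\Omega(T)$. Take $\mathbf x=y(1,1)/(2B)$ and disclose the second feature halfway through the stream. The unique optima in the two halves are $(B,0)$ and $(B,B)/\sqrt2$. By compactness, every single vector of norm at most $B$ has constant excess risk in one half.

Our upper bound covers every convex $\ell\ge0$ with $\ell(0)\le1$ whose right derivative satisfies, for some $p\in[1,2]$ and $G\ge1$,
$$|\ell'|\le G\ \text{ on }[-B,B],\qquad|\ell'(s)-\ell'(s')|\le2|s-s'|^{p-1}\ \text{ for all }s,s'.\tag{2}$$
Here $0^0=1$. The loss $\ell_p$ qualifies with $G=2(1+B)$, and the logistic loss qualifies with $p=2$. We write
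$$\theta=2(p-1)/p\in[0,1],\qquad g(\mathbf w;z)=\ell'(y\,\mathbf w\cdot\mathbf x)\,y\mathbf x,\qquad\nabla L(\mathbf w)=\mathbb E\,g(\mathbf w;z).$$

### B. The Algorithm

Choose the largest integer $K$ for which the following parameters satisfy $2nK\le Q$:
$$\Gamma=\sum_{j=0}^{\lfloor\log_2K\rfloor}(K/2^j)^{1-\theta},\qquad n=\lceil K\Gamma\rceil,\qquad\eta=K^{\theta-1}/64.\tag{3}$$
Divide the rounds into $K$ consecutive blocks whose lengths differ by at most one. Query the first $2n$ labels of each block. Let $P_k$ be the projection $\Pi_t$ at the first round of block $k$, and let
$$\mathcal W_k=\{\mathbf w:\|\mathbf w\|\le B,\ \mathbf w=P_k\mathbf w\}.$$
In this section classifiers are indexed by blocks, and $\mathbf w_k$ is used throughout block $k$.

Put $g_k(z)=P_kg(\mathbf w_k;z)$, $\bar g_k=P_k\nabla L(\mathbf w_k)$, and $g_0=\bar g_0=0$. The function $g_k$ can be evaluated on any labeled example from block $k$ onward. One block is too short to estimate $\bar g_k$ accurately. We therefore write $\bar g_k$ as a sum of differences, and estimate the older differences from more examples.

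For a positive multiple $a\le K$ of $2^j$, let $\pi_j(a)$ be the largest multiple of $2^{j+1}$ strictly smaller than $a$. Define $D_{j,a}$ as the average of
$$g_a(z)-g_{\pi_j(a)}(z)$$
over the first $2^jn$ labeled examples from the start of block $a$. We call these examples its *window*. For block $k$, set $a_0=k$ and $a_{j+1}=\pi_j(a_j)$ until zero is reached, and let
$$\mathbf m_k=\sum_{j:\,a_j>0}D_{j,a_j}.\tag{4}$$

The window of $D_{0,k}$ consists of the first $n$ examples of block $k$. For $j\ge1$, the window of $D_{j,a_j}$ occupies $2^{j-1}$ blocks. It ends before block $a_{j-1}$ because $a_{j-1}-a_j\ge2^{j-1}$. Thus the windows in (4) are disjoint, and all are complete after $n$ rounds of block $k$.

**Algorithm 1** Dyadic Gradient Tracking ($\mathrm{DGT_{TS}}$)

**Input:** $T,Q,B,p$ and the loss $\ell$. **Initialize:** $\mathbf w_1=0$.

For each block $k=1,\dots,K$:

1. Predict with $\mathbf w_k$, and query the first $2n$ labels. Use each labeled example in every average $D_{j,a}$ whose window contains it.
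2. After the first $n$ labels, form $\mathbf m_k$ by (4) and set $\mathbf v_1=\mathbf w_k$.
3. On the next $n$ examples $z'_1,\dots,z'_n$, compute
$$\mathbf h_i=P_kg(\mathbf v_i;z_i')-g_k(z_i'),\qquad\mathbf v_{i+1}=\mathrm{proj}_{\mathcal W_k}\big(\mathbf v_i-\eta(\mathbf h_i+\mathbf m_k)\big).$$
4. Set $\mathbf w_{k+1}=\frac1n\sum_{i=1}^n\mathbf v_i$.

Since $k-a_j<2^{j+1}$, only $O(1)$ averages and classifiers need to be kept for each $j$. The memory and the time per label are therefore $O(d_T\log Q)$. The schedule need not be known in advance.

### C. Analysis of Regret Bounds for $\mathrm{DGT_{TS}}$

Three lemmas lead to the upper bound. The first is a standard co-coercivity estimate, proved here for completeness.

*Lemma 1:* Let $\mathbf u$ minimize $L$ over a convex set $\mathcal W$. For all $\mathbf w,\mathbf w'\in\mathcal W$,
$$\mathbb E\big|\ell'(y\,\mathbf w\cdot\mathbf x)-\ell'(y\,\mathbf w'\cdot\mathbf x)\big|^2\le32\big(L(\mathbf w)-L(\mathbf u)\big)^\theta+32\big(L(\mathbf w')-L(\mathbf u)\big)^\theta.$$

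*Proof:* The case $p=1$ follows from (2). For $p>1$, let $\Delta=|\ell'(s)-\ell'(s')|$ and $h=(\Delta/4)^{1/(p-1)}\le|s-s'|$. The divergence
$$\mathcal D(s,s')=\ell(s)-\ell(s')-\ell'(s')(s-s')$$
is the integral of $|\ell'(\cdot)-\ell'(s')|$ over the segment between $s'$ and $s$. Within distance $h$ of $s$, the integrand is at least $\Delta/2$. Hence $\mathcal D\ge(\Delta/4)^{p/(p-1)}$, that is, $\Delta^2\le16\mathcal D^\theta$.

First-order optimality of $\mathbf u$ gives $\mathbb E\,\mathcal D(y\,\mathbf w\cdot\mathbf x,y\,\mathbf u\cdot\mathbf x)\le L(\mathbf w)-L(\mathbf u)$. Apply Jensen's inequality, repeat for $\mathbf w'$, and use $(a+b)^2\le2a^2+2b^2$. ■

Let $\mathbf u_k$ minimize $L$ over $\mathcal W_k$. The values $\lambda_k=L(\mathbf u_k)\in[0,1]$ are nonincreasing. With $\mathbf v_i$ denoting the iterates of block $k$, define
$$r_k=\mathbb EL(\mathbf w_k)-\lambda_k,\qquad\bar r_k=\frac1n\sum_{i=1}^n\mathbb EL(\mathbf v_i)-\lambda_k,\qquad U=1+\sum_{k=1}^K\bar r_k.$$
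Both $r_k$ and $\bar r_k$ are nonnegative. We have $r_1\le1-\lambda_1$, and convexity gives $r_{k+1}\le\bar r_k+\lambda_k-\lambda_{k+1}$. Therefore
$$\sum_{k=1}^Kr_k\le U.\tag{5}$$

*Lemma 2:* The errors $\boldsymbol\varepsilon_k=\mathbf m_k-\bar g_k$ satisfy
$$\sum_{k=1}^K\mathbb E\|\boldsymbol\varepsilon_k\|^2\le(2G^2+160)\,\Gamma U/n.$$

*Proof:* Let $V_{j,a}=\mathbb E\|g_a(z)-g_{\pi_j(a)}(z)\|^2$, where $z$ is a fresh example. The differences $\bar g_{a_j}-\bar g_{a_{j+1}}$ sum to $\bar g_k$. The windows in (4) are disjoint, and the two classifiers used in a window are determined before it opens. Thus $\boldsymbol\varepsilon_k$ is a sum of martingale differences, and
$$\mathbb E\|\boldsymbol\varepsilon_k\|^2\le\sum_{j:\,a_j>0}\frac{V_{j,a_j}}{2^jn}.$$
Each map $\pi_j$ is at most two-to-one, so a given pair $(j,a)$ occurs for at most $2^j$ values of $k$. Hence
$$\sum_k\mathbb E\|\boldsymbol\varepsilon_k\|^2\le\frac1n\sum_j\sum_aV_{j,a}.\tag{6}$$

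Put $e_a=\mathbb E\|P_a\mathbf x\|^2$, $e_0=0$, and $b=\pi_j(a)$. Split $g_a-g_b$ into the coordinates outside and inside the range of $P_b$. Lemma 1 on $\mathcal W_a$ and Jensen's inequality give
$$V_{j,a}\le G^2(e_a-e_b)+32r_a^\theta+32(r_b+\lambda_b-\lambda_a)^\theta,$$
where the last two terms are omitted if $b=0$.

Fix $j$. The intervals $(\pi_j(a),a]$ cover each integer at most twice. Consequently, $\sum_a(e_a-e_b)\le2$, and (5) gives
$$\sum_{a:\,b>0}(r_b+\lambda_b-\lambda_a)\le2U+2\le4U.$$
There are at most $K/2^j$ values of $a$. By concavity and $U\ge1$,
$$\sum_aV_{j,a}\le2G^2+32(K/2^j)^{1-\theta}\big(U^\theta+(4U)^\theta\big)\le(2G^2+160)(K/2^j)^{1-\theta}U.$$
Substituting into (6) proves the lemma. ■

*Lemma 3:* For every block $k$,
$$\bar r_k\le\frac{2B^2}{\eta n}+\frac{2BG}n+2B\,\mathbb E\|\boldsymbol\varepsilon_k\|+16\eta\big(\bar r_k^\theta+r_k^\theta\big).$$

*Proof:* Given the past, $\mathbf h_i+\bar g_k$ has mean $P_k\nabla L(\mathbf v_i)$. Convexity yields
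$$\mathbb EL(\mathbf v_i)-\lambda_k\le\mathbb E\big[(\mathbf h_i+\bar g_k)\cdot(\mathbf v_i-\mathbf u_k)\big].$$
The inner product equals
$$(\mathbf h_i+\mathbf m_k)\cdot(\mathbf v_{i+1}-\mathbf u_k)+\mathbf h_i\cdot(\mathbf v_i-\mathbf v_{i+1})+\bar g_k\cdot(\mathbf v_i-\mathbf v_{i+1})-\boldsymbol\varepsilon_k\cdot(\mathbf v_{i+1}-\mathbf u_k).$$
By the optimality condition for the projection, the first term is at most
$$\frac{\|\mathbf v_i-\mathbf u_k\|^2-\|\mathbf v_{i+1}-\mathbf u_k\|^2-\|\mathbf v_i-\mathbf v_{i+1}\|^2}{2\eta}.$$
The second is at most $\frac\eta2\|\mathbf h_i\|^2+\frac1{2\eta}\|\mathbf v_i-\mathbf v_{i+1}\|^2$. The third telescopes over $i$ to at most $2BG$, and the fourth is at most $2B\|\boldsymbol\varepsilon_k\|$. Finally, Lemma 1 and Jensen's inequality give $\frac1n\sum_i\mathbb E\|\mathbf h_i\|^2\le32(\bar r_k^\theta+r_k^\theta)$. Averaging over $i$ proves the claim. ■

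*Theorem 1:* Under (2), $\mathrm{DGT_{TS}}$ queries at most $Q$ labels. For every distribution and schedule,
$$\mathrm{Reg}\le C_pB^2G^2\cdot\begin{cases}T\sqrt{\log Q/Q},&p=2,\\ TQ^{-p/(p+2)},&1\le p<2,\end{cases}$$
where $C_p$ depends only on $p$.

*Proof:* By (3), $n\ge K\Gamma\ge K^{2-\theta}$. Lemma 2 and the Cauchy–Schwarz inequality give $\sum_k\mathbb E\|\boldsymbol\varepsilon_k\|\le\sqrt{(2G^2+160)U}$. Concavity and (5) give $\sum_k(\bar r_k^\theta+r_k^\theta)\le2K^{1-\theta}U$. Summing Lemma 3 over $k$, we obtain
$$U\le1+128B^2+2BG+2B\sqrt{(2G^2+160)U}+U/2.$$
Hence $U=O(B^2G^2)$.

Set $\lambda_{K+1}=0$. In block $k$ we have $L_t^*\ge\lambda_{k+1}$, so
$$\mathrm{Reg}\le\frac{2T}K\sum_k(r_k+\lambda_k-\lambda_{k+1})\le\frac{2T(U+1)}K.$$
If $p=2$, then $\Gamma=\lfloor\log_2K\rfloor+1$ and $K=\Theta(\sqrt{Q/\log Q})$. If $p<2$, then $\Gamma=\Theta(K^{2/p-1})$ and $K=\Theta(Q^{p/(p+2)})$, with constants depending on $p$. ■

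For mistake bounds, the faster rate is available even against the hinge benchmark. We use the idea of randomizing near the decision boundary, as in [19].

*Corollary 1:* Let $L_t^*$ be defined by the hinge loss. There is a randomized classifier with budget $Q$ whose expected number of mistakes is at most
$$\sum_tL_t^*+O\big(B^2T\sqrt{\log Q/Q}\big).$$

*Proof:* Let $\phi(s)=\frac12-s$ for $s\le0$, and $\phi(s)=\frac12[1-s]_+^2$ for $s\ge0$. Then $\phi\le\ell_1$, and (2) holds with $p=2$ and $G=1$. Run Algorithm 1 with $\phi$. Given the score $f$, predict its sign, reversed with probability $\frac12[1-|f|]_+^2$. The mistake probability equals $\phi(yf)$ if $yf\ge0$. Otherwise it is $1-\frac12[1-|f|]_+^2\le\frac12+|f|=\phi(yf)$. Theorem 1 completes the proof. ■

## IV. Lower Bounds for Trapezoidal Data Streams

### A. Preliminaries

In this section the learner may know the schedule, and its weights are unrestricted. Our constructions have $\|\mathbf x\|\le2$ and unconstrained optimal classifiers of norm at most 2. Halving the instances puts them in the setting of Section III for any $B\ge4$. The rounds are divided into $K\le T$ consecutive *stages* whose lengths differ by at most one.

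For an integer $r\ge1$, let $2^{\nu(r)}$ be the largest power of two dividing $r$. The interval
$$I_r=\{r-2^{\nu(r)},\dots,r-1\}$$
has *level* $\nu(r)$. We use three elementary facts [17].

1) The set $\{0,\dots,r-1\}$ is the disjoint union of intervals $I_{r'}$, $r'\in\mathcal P(r)$, of distinct levels. The set $\mathcal P(r)\subseteq\{1,\dots,r\}$ is obtained by starting at $r$ and repeatedly clearing the lowest nonzero binary digit.
2) Intervals of the same level are disjoint.
3) Among $I_1,\dots,I_r$, only $I_r$ contains $r-1$, and none contains a larger integer.

Also, if a label has mean $\mu\in[-\frac12,\frac12]$, then
$$\mathbb E\,\ell_2(yf)-\mathbb E\,\ell_2(y\mu)\ge\tfrac14(f-\mu)^2\qquad\text{for all }f\in\mathbb R.\tag{7}$$
Indeed, the left side is continuously differentiable in $f$, is stationary at $\mu$, and has second derivative at least $1-|\mu|$ away from $\pm1$.

### B. The Squared Hinge Loss

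We construct coefficients that are uncertain at many scales. As time passes, new features summarize their coarse parts. This frees the comparator's norm for finer parts that the learner has not yet estimated.

*Theorem 2:* Let $\ell=\ell_2$ and $B\ge4$. For every learner with budget $Q$, linear or not, there are a distribution and a schedule such that
$$\mathrm{Reg}=\Omega\big(T\sqrt{\log Q/Q}\big),$$
with an absolute implied constant.

*Proof:* Let $J\ge1$ be the smallest integer with $16^JJ\ge Q$, and put $K=2^J$. Then $K\le Q$, $Q\le K^4J\le32Q$, and $J=\Theta(\log Q)$.

*1) Construction:* Draw independent uniform signs $\sigma_{k,i,j}$ for $0\le k<K$, $1\le i\le K$, and $0\le j<J$. Define
$$\Delta_j=\frac{2^{-j/2}}{8\sqrt{KJ}},\qquad\beta_{k,i}^{<j}=\sum_{j'<j}\Delta_{j'}\sigma_{k,i,j'},\qquad\beta_{k,i}=\beta_{k,i}^{<J}.$$
Since $\sum_{j'\ge j}\Delta_{j'}\le4\Delta_j$, all these sums have absolute value at most $1/(2\sqrt{KJ})$.

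To generate an example, draw a uniform index $i$ and independent uniform signs $\omega_0,\dots,\omega_{K-1}$. Put
$$\mu_r=K^{-1/2}\sum_{k<r}\omega_k\beta_{k,i}\in[-\tfrac12,\tfrac12].$$
The label has conditional mean $\mu_K$. With $\mathbf e_{k,i}$ and $\mathbf b_r$ denoting distinct coordinate vectors, the instance is
$$\mathbf x=\frac1{\sqrt K}\sum_{k=0}^{K-1}\omega_k\mathbf e_{k,i}+\sqrt{\frac JK}\sum_{r=1}^{K-1}\Big(\sum_{k\in I_r}\omega_k\beta_{k,i}^{<\nu(r)}\Big)\mathbf b_r.$$
The coefficient of $\mathbf b_r$ is at most $|I_r|/(2K)$ in absolute value, and $\sum_{r<K}|I_r|^2\le K^2/2$. Hence $\|\mathbf x\|^2\le9/8$. In stage $r=0,\dots,K-1$, the visible coordinates are $\mathbf b_1,\dots,\mathbf b_r$ and all $\mathbf e_{k,i'}$ with $k<r$.

*2) The optimal classifier:* In stage $r\ge1$, the visible instance determines, and is determined by, $(i,\omega_0,\dots,\omega_{r-1})$. In every stage, the conditional mean of the label given the visible instance is therefore $\mu_r$.

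This mean is a linear score. For each $r'\in\mathcal P(r)$, put weight $J^{-1/2}$ on $\mathbf b_{r'}$. For all $k\in I_{r'}$ and all $i$, put weight $\beta_{k,i}-\beta_{k,i}^{<\nu(r')}$ on $\mathbf e_{k,i}$. An interval of level $j$ contributes at most
$$1/J+2^jK\cdot16\Delta_j^2=5/(4J)$$
to the squared norm, so the total is at most $5/4$. By (7), this classifier is optimal among all score functions.

For a round $t$ of stage $r$, let $\hat\beta_{k,i}=\sqrt K\,\mathbb E_\omega[\omega_kf_t(\Pi_t\mathbf x)]$, with $i$ and $f_t$ held fixed. By (7) and Bessel's inequality, the excess risk of $f_t$ is at least
$$\frac1{4K^2}\sum_{i=1}^K\sum_{k<r}(\hat\beta_{k,i}-\beta_{k,i})^2.\tag{8}$$

*3) Information available to the learner:* Fix $i$ and $k<r$. Let $j$ be the highest binary position at which $k$ and $r$ differ. They lie in the left and right halves of a dyadic interval $A$ of length $2^{j+1}$.

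The sign $\sigma_{k,i,j}$ enters the coordinate $\mathbf b_{r'}$ only if $k\in I_{r'}$ and $\nu(r')>j$. In that case $r'$ is a multiple of $2^{j+1}$ exceeding $k$, so $r'>\max A$. Thus, through stage $\max A$, flipping this sign changes neither the visible instances nor the map from $f_t$ to $\hat\beta_{k,i}$.

During that period, the flip changes the conditional label law only for examples with index $i$ in stages after $k$. It changes the mean by $2\Delta_j/\sqrt K$. Two label laws with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. Let $N_{A,i}$ count the queries with index $i$ during the stages in $A$. By the chain rule, the divergence between the two laws of the learner's history through stage $\max A$ is at most
$$\frac{16\Delta_j^2}{3K}\,\mathbb E_\sigma N_{A,i}.$$

For fixed $j$, there are $2^{j-1}K^2$ triples $(k,r,i)$. They are spread equally over the $K^2/2^{j+1}$ pairs $(A,i)$, and $\sum_{A,i}\mathbb E_\sigma N_{A,i}\le Q$. By the inequalities of Pinsker and Jensen, the total variation distance TV between the two laws, averaged over $\sigma$ and these triples, is at most
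$$\left(\frac12\cdot\frac{16\Delta_j^2}{3K}\cdot\frac{2^{j+1}Q}{K^2}\right)^{1/2}=\left(\frac Q{12K^4J}\right)^{1/2}\le\frac12.$$

*4) Summation:* The two values of $\beta_{k,i}$ differ by $2\Delta_j$. The mean squared error of $\hat\beta_{k,i}$, averaged over them, is therefore at least $\Delta_j^2(1-\mathrm{TV})$. By (8), the regret averaged over $\sigma$ is at least
$$\frac{\lfloor T/K\rfloor}{4K^2}\sum_{j=0}^{J-1}2^{j-1}K^2\cdot\frac{\Delta_j^2}2=\frac{\lfloor T/K\rfloor}{1024K}\ge\frac T{2048K^2}.$$
Since $K^2\le\sqrt{32Q/J}$, some $\sigma$ gives the claim. ■

On a fixed feature space, gradient descent on evenly spaced labels has regret $O(T/\sqrt Q)$. The logarithm in Theorem 2 is thus caused by the growth of the feature space.

### C. The Hinge Loss and Its Powers

Call a linear learner *query-trained* if $\mathbf w_t$ is determined by $t$, its coins, and the times, visible instances, and labels of its earlier queries. Its query rule may use everything it has seen. The algorithms of [2] and Algorithm 1 are query-trained. When $Q=T$, every linear learner can be simulated by a query-trained one.

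In the next construction, each new feature helps on a small part of the distribution and adds noise on another part. The old features can cancel this noise, but only after a fresh vector of signs has been learned.

*Theorem 3:* Let $\ell=\ell_p$ with $1\le p\le2$, let $B\ge4$, and let $T$ exceed an absolute constant. For every query-trained learner with budget $Q$, there are a distribution and a schedule such that
$$\mathrm{Reg}=\Omega\big(TQ^{-p/(p+2)}(\log T)^{-5/2}\big).$$

*Proof:* Let $K\ge32$ be the smallest integer such that $m=\lfloor K^{2/p}\rfloor$ satisfies $Km\ge32Q\ln(3T)$. Then $m\ge K$ and $K=O((Q\log T)^{p/(p+2)})$, so $K\le T$ for large $T$. Put
$$\Lambda=\lfloor\log_2K\rfloor+1,\qquad a=\frac1{3\Lambda},\qquad\gamma=K^{-1/p},\qquad\epsilon=\frac{\gamma a}{32}.$$

*1) Construction:* The coordinates $\mathbf e,\mathbf e',\mathbf e_1,\dots,\mathbf e_m$ are always visible. The coordinate $\mathbf b_r$ arrives in stage $r=1,\dots,K$. Draw independent uniform signs $\sigma_{r,i}$, and define
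$$\boldsymbol\xi_k=\frac1{\sqrt\Lambda}\sum_{r\le K:\,k\in I_r}\mathbf b_r,\qquad\boldsymbol\zeta_i=\mathbf e_i+\frac\gamma{\sqrt\Lambda}\sum_{r=1}^K\sigma_{r,i}\mathbf b_r\tag{9}$$
for $0\le k<K$ and $1\le i\le m$. Then $\|\boldsymbol\xi_k\|\le1$ and $\|\boldsymbol\zeta_i\|^2\le2$. Let $q(v)=\frac12(v/2)^{p-1}$. Examples are drawn with probabilities proportional to the following weights.

| Instance | Label | Weight of each example |
|---|---|---|
| $\mathbf e$ | $+1$ | $1$ |
| $\mathbf e$ | $-1$ | $q(a)$ |
| $(1-2a)\mathbf e+\boldsymbol\xi_k$ | $+1$ | $1/(16K)$ |
| $\mathbf e'\pm\boldsymbol\zeta_i$ | $+1$ | $1/(2m)$ |
| $\mathbf e'$ | $-1$ | $q(\epsilon)$ |

The total weight $W$ is less than 4, and $\|\mathbf x\|^2\le3$.

*2) The optimal classifier:* Let $\mathbf w$ be supported on the coordinates visible in stage $r$. Write $s=1-\mathbf w\cdot\mathbf e$, $s'=1-\mathbf w\cdot\mathbf e'$, and $\alpha(s)=2a+(1-2a)s$. Then
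$$WL(\mathbf w)=H_r(s)+\frac1{16K}\sum_{k<r}[\alpha(s)-\mathbf w\cdot\boldsymbol\xi_k]_+^p+h_\epsilon(s')+\frac1m\sum_{i=1}^m\psi(s',\mathbf w\cdot\boldsymbol\zeta_i),\tag{10}$$
where
$$h_v(s)=[s]_+^p+q(v)[2-s]_+^p,\qquad H_r(s)=h_a(s)+\frac{K-r}{16K}[\alpha(s)]_+^p,$$
$$\psi(s',\chi)=\tfrac12[s'-\chi]_+^p+\tfrac12[s'+\chi]_+^p-[s']_+^p\ge0.$$

The slope of $h_v$ is at most $-v^{p-1}/2$ on $s<0$, and at least $v^{p-1}/2$ on $s>v$. The extra term in $H_r$ is nondecreasing, with slope at most $a^{p-1}/4$ on $s<0$. Thus $h_\epsilon$ has a minimizer in $[0,\epsilon]$. Likewise, $H_r$ has a minimizer in $[0,a]$, and its slope is at most $-a^{p-1}/4$ on $s<0$.

Choose $\mathbf u$ so that $s$ and $s'$ equal these minimizers. Give $\mathbf b_{r'}$ weight $\Lambda^{-1/2}$ for $r'\in\mathcal P(r)$, and weight zero otherwise. Then $\mathbf u\cdot\boldsymbol\xi_k=3a\ge\alpha(s)$ for all $k<r$. Choose the weight of each $\mathbf e_i$ so that $\mathbf u\cdot\boldsymbol\zeta_i=0$. This weight has absolute value at most $\gamma$. The vector $\mathbf u$ minimizes all four terms of (10) simultaneously, and $\|\mathbf u\|^2\le3+m\gamma^2\le4$.

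*3) Excess risk:* Let $c(\mathbf w)=\mathbf w\cdot\boldsymbol\xi_{r-1}=\Lambda^{-1/2}\,\mathbf w\cdot\mathbf b_r$. Call $\mathbf w$ *adapted* if $c(\mathbf w)\ge a/2$ and fewer than $m/4$ indices $i$ satisfy $|\mathbf w\cdot\boldsymbol\zeta_i|\ge16\epsilon$. If $\mathbf w$ is not adapted, at least one of the following cases occurs.

- If $s\le-a$, the first term of (10) exceeds its minimum by at least $a^p/4$.
- If $s>-a$ and $c(\mathbf w)<a/2$, the second term is at least $(a/2)^p/(16K)\ge\epsilon^p$.
- If $|s'|\ge2\epsilon$, the third term exceeds its minimum by at least $\epsilon^p/2$.
- If $|s'|<2\epsilon$ and at least $m/4$ indices satisfy $|\mathbf w\cdot\boldsymbol\zeta_i|\ge16\epsilon$, the fourth term is at least $\frac14\big(\frac12(14\epsilon)^p-(2\epsilon)^p\big)\ge\epsilon^p$.

Since $W<4$, every vector that is not adapted has excess risk at least $\epsilon^p/8$.

*4) Few queries rarely give an adapted vector:* Condition on the learner's coins, on all rows of $\sigma$ except row $r$, and on the table entry drawn at each round, including its indices and choice of $\pm$. The history before stage $r$ is then fixed, and row $r$ remains uniform.

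Fix $\mathbf w$ with $c(\mathbf w)\ge a/2$. Each $\mathbf w\cdot\boldsymbol\zeta_i$ equals a constant plus $\gamma c(\mathbf w)\sigma_{r,i}$. Its absolute value is therefore at least $\gamma a/2=16\epsilon$ with probability at least $1/2$, independently over $i$. By Hoeffding's inequality, any fixed vector is adapted with probability at most $e^{-m/8}$.

Let $M=\lfloor m/(16\ln(3T))\rfloor$, and let $N_r$ count the queries in stage $r$. At a given round $t$ of this stage, $\mathbf w_t$ is determined by the earlier query times in the stage and at most one sign of row $r$ per query. With at most $M$ queries, there are at most $(2T+1)^M\le e^{m/16}$ such records. A union bound gives
$$\Pr(\mathbf w_t\text{ is adapted})\le\Pr(N_r>M)+e^{-m/16}.$$

By Markov's inequality, $\sum_r\Pr(N_r>M)\le Q/(M+1)\le K/2$. Also, $e^{-m/16}<1/4$. The expected number of rounds with a vector that is not adapted is thus at least $\lfloor T/K\rfloor K/4\ge T/8$. For some $\sigma$,
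$$\mathrm{Reg}\ge\frac{T\epsilon^p}{64}=\frac T{64K(96\Lambda)^p}.$$
The theorem follows because $p+p/(p+2)\le5/2$. ■

Taking $Q=T$ in Theorems 1 and 3 shows that the minimax regret of linear learners is $T^{2/(p+2)}$, up to logarithmic factors, for every fixed $p\in[1,2]$ and $B\ge4$.

## V. Comparison With $\mathrm{PAA_{TS}}$-II

The $\mathrm{PAA_{TS}}$-II algorithm [2] starts at zero and has parameters $C,\delta>0$. Given the score $f=\mathbf w_t\cdot\Pi_t\mathbf x_t$, it queries with probability $\delta/(\delta+1+|f|)$. After a query, it sets
$$\mathbf w_{t+1}=\mathbf w_t+\frac{[1-y_tf]_+}{\|\Pi_t\mathbf x_t\|^2+1/(2C)}\,y_t\Pi_t\mathbf x_t.$$
Put $\rho=\delta/(\delta+1)$, so that the algorithm has budget $Q=\rho T$. We show that large steps make it too noisy, while small steps make it too slow on new features.

*Theorem 4:* Let $\ell=\ell_2$ and $B\ge1$. For all $C,\delta,T$ such that $Q=\rho T$ exceeds an absolute constant, there are a distribution and a schedule on which $\mathrm{PAA_{TS}}$-II has
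$$\mathrm{Reg}=\Omega\big(TQ^{-1/3}(\log Q)^{-5/2}\big).$$

*Proof:* Let $\kappa=2C/(1+2C)$.

*Case 1: $\kappa\ge Q^{-1/3}$.* Use one feature equal to 1 and uniform labels. A query replaces $w$ by $w+\kappa(y-w)$. Hence $|w_t|\le1$, the excess risk is $w_t^2$, and the query probability $q_t$ lies in $[\rho/2,\rho]$. We have
$$\mathbb Ew_{t+1}^2-\mathbb Ew_t^2=\mathbb E\big[q_t\big(\kappa^2-\kappa(2-\kappa)w_t^2\big)\big]\ge\rho\kappa^2/2-2\rho\kappa\,\mathbb Ew_t^2.$$
Summing over $t$ and using $w_{T+1}^2\le1$ gives, for $Q\ge64$,
$$\mathrm{Reg}\ge T\Big(\frac\kappa4-\frac1{2Q\kappa}\Big)\ge\frac{TQ^{-1/3}}8.$$

*Case 2: $\kappa<Q^{-1/3}$.* Take the smallest $K$ with $K^2\ge24\Lambda Q^{2/3}$, where $\Lambda=\lfloor\log_2K\rfloor+1$. Then $K=O(Q^{1/3}\sqrt{\log Q})$, and $K\le T$ for large $Q$. Let $\mathbf x$ be uniform on the vectors $\boldsymbol\xi_k$ of (9). Let $y$ be independent of $\mathbf x$ with mean $a=1/(3\Lambda)$, and disclose $\mathbf b_r$ in stage $r$.

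In stage $r$, every linear classifier scores zero on $\boldsymbol\xi_k$ for $k\ge r$. Putting weight $a\sqrt\Lambda$ on each $\mathbf b_{r'}$, $r'\in\mathcal P(r)$, gives score $a$ on all other instances. This classifier is optimal and has norm at most $1/3$. By (7), the learner's excess risk is at least $(c_t-a)^2/(4K)$, where $c_t=\Lambda^{-1/2}\mathbf w_t\cdot\mathbf b_r$.

If $r$ is odd, then $I_r=\{r-1\}$. Thus $c_t$ starts the stage at zero and changes only when $\boldsymbol\xi_{r-1}$ is queried. Such a query replaces $c$ by $c+\kappa'(y-c)$, where $\kappa'=2C/(2C+\Lambda)\le\kappa$. Each change is at most $2\kappa$, and the expected number of changes in the stage is at most $2Q/K^2$. Therefore
$$\mathbb E|c_t|\le4\kappa Q/K^2\le a/2.$$
At least $T/4$ rounds belong to odd stages, so $\mathrm{Reg}\ge Ta^2/(64K)$. This proves the claim. ■

For fixed $B$ and sufficiently long streams, guaranteeing average excess squared hinge risk $\epsilon$ therefore requires a budget of about $\epsilon^{-3}$ or more for $\mathrm{PAA_{TS}}$-II, ignoring logarithms. Algorithm 1 needs $O(\epsilon^{-2}\log(1/\epsilon))$ labels, which is optimal by Theorem 2.

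## VI. Conclusion and Future Work

We have determined the cost of following the best classifier available on a growing feature space. For the squared hinge loss, the minimax regret is $\Theta(T\sqrt{\log Q/Q})$, and a fixed query schedule attains it. For linear learners with all labels, the regret exponent rises from $1/2$ to $2/3$ as the slack penalty changes from quadratic to linear.

Several questions remain. For $p<2$, our bounds leave a logarithmic gap. The lower bound in that range does not cover nonlinear scores, nor does it settle the dependence on $Q$ for learners that also train on unlabeled instances. We have not optimized the dependence on $B$, and our hard streams have dimension growing with $Q$. Finally, the comparison in Section V concerns worst-case surrogate risk, and the performance of $\mathrm{DGT_{TS}}$ on benchmark data has not been tested.
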